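# Prescribed limiting sets for vector-valued and convex-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang defined the Dini directional derivatives of a set-valued mapping as the minimal and maximal elements of a limiting set, formed from difference quotients of continuous selections. We determine which families of sets are the limiting sets of a continuous mapping from $\mathbb R^m$ to $\mathbb R^n$, at almost every point and in almost every direction. Convex-valued mappings give the same families along their continuous selections. Where there is an approximate derivative, the sets are translated cones, with the same cone in opposite directions. Elsewhere they have no bounded component, and they equal $\mathbb R$ if $n=1$. Every measurable family of closed sets of this form occurs. Applications to upper and lower Dini derivatives are given.

**Key words:** Limiting set, Dini directional derivative, continuous selection, Lusin theorem, prescribed projections

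## 1 Introduction

Dini derivatives make it possible to state optimality conditions for functions that are merely continuous. Yang (1998) extended them to set-valued mappings. He collected the limits of the difference quotients of continuous selections along a ray into a limiting set, and took its minimal and maximal elements. Several of his results assume something about the shape of this set. It is therefore natural to ask which shapes occur on sets of positive measure, and how the shapes in different directions are related.

For real functions of one variable the relations are given by the Denjoy–Young–Saks theorem, see Saks (1937). Roger (1938) studied contingent cones of sets in Euclidean spaces. Haslam-Jones and Ward found the relations for real functions on the plane when the direction may vary in the limit, and Zajíček (2015) extended their theorem to separable Banach spaces. Along fixed rays the classical relations can fail in exceptional directions, as Besicovitch showed, see Laczkovich and Matszangosz (2015). Pedersen and Sjoberg (2018) described the limiting sets of a real function at a single point.

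In the converse direction, Lusin proved that every measurable function is almost everywhere the derivative of a continuous function. Versions for gradients are due to Alberti (1991) and Moonens and Pfeffer (2008), and Hajłasz and Mirra (2013) added control of the modulus of continuity. These results prescribe limiting sets that consist of one point.

In this paper, the limiting sets of continuous mappings $\mathbb R^m\to\mathbb R^n$ are characterised up to a null set of points and directions. The characterisation also holds for convex-valued mappings along a continuous selection. Necessary conditions are derived in Section 3 by classical density arguments; for real functions they are essentially known. The main result, in Section 4, is that they are sufficient. Thus the cones belonging to different lines through a point can be prescribed independently, even for real functions. For $n\ge2$, any measurable family of closed sets without bounded components occurs, with no relation even between opposite directions. The construction follows the usual scheme of Lusin-type theorems, and separates the directions by the projection theorem of Falconer (1986). Davies (1952), who proved a dual planar form of that theorem, already connected it with differentiation. Section 5 gives the characterisation and its consequences for Dini derivatives.

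## 2 Directional derivatives

Let $S$ be the unit sphere of $\mathbb R^m$ and $\sigma$ its invariant probability measure. For $m=1$, $S=\{-1,1\}$. Measure on $\mathbb R^m\times S$ means the product of Lebesgue measure and $\sigma$. Vectors carry the Euclidean norm and matrices the operator norm. A cone is a set $C\ni0$ with $\lambda C=C$ for all $\lambda>0$; it need not be convex. Put
$$q_tf(x;d)=\frac{f(x+td)-f(x)}t .$$
For $F:\mathbb R^m\to2^{\mathbb R^n}$, let $CS(F)$ be the set of continuous selections of $F$.

**Definition 2.1** (Yang (1998)). *The **limiting set** of $F$ at $x$ in the direction $d$ with respect to $\mu\in F(x)$ is*
$$Y_F^\mu(x;d)=\Big\{\lim_i q_{t_i}g(x;d)\ \Big|\ t_i\downarrow0,\ g\in CS(F),\ g(x)=\mu\Big\}.$$
*Only finite limits are included. If $F=f$ is single-valued, we write $Y_f(x;d)$.*

Let $\kappa$ be the chordal metric on $\mathbb R^n\cup\{\infty\}$:
$$\kappa(z,w)=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}},\qquad \kappa(z,\infty)=\frac1{\sqrt{1+|z|^2}} .$$
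We shall often use that $\kappa(z,w)\le|z-w|$ and $\kappa(z,\infty)\le1/|z|$. For $A,B\subset\mathbb R^n$, let $\rho(A,B)$ be the Hausdorff distance between $A\cup\{\infty\}$ and $B\cup\{\infty\}$ in this metric. The closed subsets of $\mathbb R^n$, including the empty set, form a compact metric space $(\mathcal F,\rho)$. A **field** is a measurable mapping $A:\mathbb R^m\times S\to\mathcal F$.

**Proposition 2.1.** *Let $F$ have convex values and let $f\in CS(F)$. For $d\in S$ put $Y(x,d)=Y_F^{f(x)}(x;d)$ and*
$$Q_\delta(x,d)=\Big\{\frac{g(x+td)-f(x)}t\ \Big|\ g\in CS(F),\ 0<t<\delta\Big\}.$$
*Then $Y(x,d)=\bigcap_{\delta>0}\operatorname{cl}Q_\delta(x,d)$, and $Y$ is a field.*

*Proof:* The inclusion $\subset$ is clear. Conversely, let $(g_i(y_i)-f(x))/t_i\to z$, where $g_i\in CS(F)$, $y_i=x+t_id$ and $t_i$ decreases strictly to $0$. Then $g_i(y_i)-f(y_i)\to0$. Choose disjoint closed balls $B_i\not\ni x$ centred at $y_i$ such that $\max_{B_i}|g_i-f|\to0$. Let $\chi_i:\mathbb R^m\to[0,1]$ be continuous and supported in $B_i$, with $\chi_i(y_i)=1$. By convexity,
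$$g=f+\sum_i\chi_i(g_i-f)$$
is a continuous selection. Since $g(x)=f(x)$ and $g(y_i)=g_i(y_i)$, we have $z\in Y(x,d)$.

The closure of $Q_\delta$ is unchanged if $t$ is rational and $g$ runs through a countable subset of $CS(F)$ that is dense for locally uniform convergence. Hence it is a $\rho$-limit of finite sets that depend continuously on $(x,d)$. As $Y$ is the $\rho$-limit of $\operatorname{cl}Q_{1/k}$, it is measurable. □

**Definition 2.2.** *Let $E\subset\mathbb R^m$ be measurable and let $L$ be a measurable mapping from $E$ to the $n\times m$ matrices. A field $A$ is **compatible** with $(E,L)$ if the following hold for almost every $(x,d)$.*

(I) *If $x\in E$, there is a closed cone $C=C(x,d)$ such that*
$$A(x,d)=L(x)d+C,\qquad A(x,-d)=-L(x)d+C .$$

(II) *If $x\notin E$, then $A(x,d)$ has no bounded connected component when $n\ge2$, and $A(x,d)=\mathbb R$ when $n=1$.*

For $n\ge2$ the empty set is allowed in (II).

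## 3 Necessary conditions

A continuous $f:\mathbb R^m\to\mathbb R^n$ is approximately differentiable at $x$ if it is differentiable at $x$ relative to a set of density one at $x$. The set $E$ of such points and the approximate derivative are measurable. We use two further facts, see Federer (1969, 3.1.4, 3.1.8 and 3.1.16).

(F1) For any basis of $\mathbb R^m$, almost every point at which $f$ has finite approximate partial derivatives along all the basis vectors belongs to $E$.

(F2) Up to a null set, $E$ is a countable union of compact sets, on each of which $f$ agrees with a $C^1$ mapping defined on $\mathbb R^m$.

**Theorem 3.1.** *Let $F:\mathbb R^m\to2^{\mathbb R^n}$ have convex values and let $f\in CS(F)$. Let $E$ be the set where $f$ is approximately differentiable, and $L$ its approximate derivative. Then the field $Y(x,d)=Y_F^{f(x)}(x;d)$ is compatible with $(E,L)$.*

*Proof:* (I) By (F2), it suffices to consider a compact set $H$ on which $f$ equals a $C^1$ mapping $h$. Then $L=Dh$ almost everywhere on $H$. Replacing $F$ by $F-h$ translates $Y(x,d)$ by $-Dh(x)d$. We may therefore assume that $f=0$ and $L=0$ on $H$. Put $F_0(y)=\{g(y)\mid g\in CS(F)\}$ and fix $d\in S$.

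Given an open ball $U$, a number $\lambda>0$, a direction $d'\in\{d,-d\}$ and $k\in\mathbb N$, consider the closed set
$$N=\{x\in H\mid F_0(x+sd')\cap s\lambda U=\emptyset\ \text{ for }0<s<1/k\}.$$
Almost every $x\in N$ is a point of linear density of $N$ on $x+\mathbb Rd$. We claim that $Y(x,d)\cap U=\emptyset$ at such a point. Otherwise there are $t_i\downarrow0$ and $w_i\in F_0(x+t_id)$ with $w_i/t_i\to z\in U$. By density there are $s_i>0$ such that
$$t_i/s_i\to\lambda,\qquad x_i=x+t_id-s_id'\in N .$$
Then $w_i\in F_0(x_i+s_id')$ and $w_i/s_i\to\lambda z\in\lambda U$, which contradicts $x_i\in N$.

If $x\in H$ and $Y(x,d')\cap\lambda\operatorname{cl}U=\emptyset$, then $x\in N$ for some $k$, by Proposition 2.1 and compactness. Thus, for almost every $x\in H$, all rational balls $U$ and all rational $\lambda>0$,
$$Y(x,d)\cap U\ne\emptyset\ \Longrightarrow\ Y(x,\pm d)\cap\lambda\operatorname{cl}U\neq\emptyset .$$
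The limiting sets are closed, so $\lambda Y(x,d)\subset Y(x,\pm d)$ for all $\lambda>0$. The same holds with $-d$ in place of $d$. Also, $0\in Y(x,d)$ at every point of linear density of $H$. Fubini's theorem now gives (I).

(II) Let $B$ be the Borel set of pairs $(x,d)$ such that each coordinate of $q_tf(x;d)$ is bounded above or bounded below for $0<t\le1$.

Suppose that $(x,d)\notin B$. If $n=1$, the intermediate value theorem gives $Y(x,d)=\mathbb R$. In general, $Q_\delta(x,d)$ is connected, being a continuous image of the convex set $CS(F)\times(0,\delta)$. It is also unbounded. Hence $Y(x,d)\cup\{\infty\}$ is a decreasing intersection of continua, and so is connected. A bounded component of the closed set $Y(x,d)$ would lie in a compact relatively open subset, which would disconnect $Y(x,d)\cup\{\infty\}$. So there is no such component.

It remains to show that $B_x=\{d\mid(x,d)\in B\}$ is null for almost every $x\notin E$. Fix $d$, a coordinate $f_j$ and $k\in\mathbb N$. Consider the closed set
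$$\{x\mid q_tf_j(x;d)\ge-k\ \text{ for }0<t\le1\}.$$
On its intersection with any unit segment parallel to $d$, the function $f_j(x)+k\langle x,d\rangle$ is monotone, and it extends to a monotone function on the segment. By Lebesgue's theorem, $f_j$ has a finite approximate derivative along $d$ almost everywhere on the set. Upper bounds are treated in the same way.

By (F1), for every basis $d^1,\dots,d^m$ in $S$, the set of $x\notin E$ with $d^1,\dots,d^m\in B_x$ is null. Almost every $m$-tuple is a basis. Integration over $S^m$ therefore gives
$$\int_{\mathbb R^m\setminus E}\sigma(B_x)^m\,dx=0. \qquad\square$$

**Remark 3.1.** Convexity cannot be omitted. Let $H\subset\mathbb R$ be compact and nowhere dense, with positive measure, and put
$$F(x)=\{0\}\cup\{(x-h)^+\mid h\in H\}.$$
This mapping has compact values and is Lipschitz. If a continuous selection $g$ is positive on an interval, then $x-g(x)\in H$ is constant there. So the continuous selections are $0$ and the functions $(x-h)^+$. For every $x\in H$ we obtain $Y_F^0(x;1)=\{0,1\}$ and $Y^0_F(x;-1)=\{0\}$.

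## 4 Prescribed limiting sets

In this section we construct a mapping with given limiting sets as a sum of rescaled periodic perturbations. Each perturbation makes large excursions inside thin slabs. The first lemma allows the excursion met by a line to depend on the direction of the line.

We use the following theorem of Falconer (1986), see also Falconer et al (2015, Section 4). *Let $m\ge2$. For each hyperplane $V$ through the origin let $G_V\subset V$ be given, with $\{(V,y)\mid y\in G_V\}$ measurable. Then there is a Borel set whose orthogonal projection onto almost every $V$ differs from $G_V$ by a null subset of $V$.*

Let $\Omega=(0,1)^m$. Periodic means $\mathbb Z^m$-periodic. A **polygon** is a connected finite union of segments, which may be degenerate.

**Lemma 4.1.** *Let $\Theta_1,\dots,\Theta_r$ be disjoint Borel subsets of $\{d\in S\mid d_1\ne0\}$ with $\Theta_i=-\Theta_i$. Let $\Psi_1,\dots,\Psi_r\subset\mathbb R^n$ be polygons containing $0$, and let $\eta\in(0,1)$ and $K\in\mathbb N$. Put*
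$$W_k=\{y\in\mathbb R^m\mid k\le y_1\le k+\eta\},\qquad k\in\mathbb Z .$$
*There is a periodic Lipschitz mapping $\psi:\mathbb R^m\to\bigcup_i\Psi_i$, vanishing outside $\bigcup_kW_k$, such that*
$$\psi\big((x+\mathbb Rd)\cap W_k\big)=\Psi_i\qquad\text{whenever }d\in\Theta_i,\ |k|\le K, \tag{1}$$
*for all $(x,d)\in\Omega\times S$ outside a set of measure at most $\eta$.*

*Proof:* Choose Lipschitz surjections $\gamma_i:[0,1]\to\Psi_i$ with $\gamma_i(0)=0$. If $m=1$, at most one $\Theta_i$ is nonempty, and we traverse $\gamma_i$ forwards and backwards in each $W_k$.

Let $m\ge2$. By Falconer's theorem there is a Borel set $B_i$ whose projection onto $d^\perp$ has positive measure for almost every $d\in\Theta_i$, and is null for almost every $d\notin\Theta_i$. Put $B_i'=B_i+\mathbb Q^m$. Almost every line with direction outside $\Theta_i$ misses $B_i'$.

Almost every line with direction in $\Theta_i$ meets $B_i'$ inside any given slab $\{a<y_1<b\}$. Indeed, for almost every $d\in\Theta_i$, some Borel piece of $B_i$ of diameter less than $(b-a)/2$ has a projection of positive measure. Since $d_1\neq0$, the rational vectors that translate this piece into the slab project onto a dense subset of $d^\perp$. The translates of a set of positive measure by a dense set cover almost all of $d^\perp$.

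Choose disjoint open intervals $J_1,\dots,J_r\subset(0,\eta)$. Fix $i$ and $|k|\le K$. By the Jankov–von Neumann theorem (Kechris (1995, 18.1)), we can choose measurably a point
$$y(x,d)\in(x+\mathbb Rd)\cap B_i'\cap\{y_1\in k+J_i\}$$
for almost every $(x,d)\in\Omega\times\Theta_i$. By Lusin's theorem, this choice is continuous on a compact set whose complement in $\Omega\times\Theta_i$ has measure as small as we wish. The image of that set is compact. Let $D_i$ be the union of the integer translates of these images, for $|k|\le K$. It is a closed periodic subset of $B_i'\cap\{y_1\in J_i+\mathbb Z\}$.

Put $\chi_i=(1-\operatorname{dist}(\cdot,D_i)/\delta)^+$. For small $\delta$ this function vanishes outside $\{y_1\in J_i+\mathbb Z\}$. Consider the compact segments $(x+\mathbb Rd)\cap W_k$ with $|k|\le K$ and $d\in\Theta_i$. For all pairs $(x,d)$ outside a small set they meet $D_i$, so $\chi_i$ takes every value in $[0,1]$ on each of them. For almost all pairs they miss the closed sets $D_j$, $j\neq i$. Hence, outside a set of pairs whose measure tends to $0$ with $\delta$, the functions $\chi_j$, $j\ne i$, vanish on them. The mapping $\psi=\sum_i\gamma_i\circ\chi_i$ has the required properties. □

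A **profile** is a measurable mapping $A:S\to\mathcal F$ of one of two specified types.

- In type I, a matrix $L$ is given and (I) holds for almost every $d$. We put $a(d)=Ld$.
- In type II, $n\ge2$ and (II) holds for almost every $d$. We put $a(d)=\infty$.

For $0<\varepsilon<1/4$, fix $c=c(\varepsilon)\in(0,1)$ with $\sigma\{|d_1|<c\}\le\varepsilon$, and put $M(\varepsilon)=12/(c\varepsilon)^2$. A matrix $T$ is **$\varepsilon$-adapted** to a profile if $\|T-L\|\le\varepsilon^2$ in type I, and if $\|T\|\ge M(\varepsilon)$ in type II. The constants in $O(\cdot)$ below depend only on $m$.

**Lemma 4.2.** *Let $A$ be a profile, $T$ an $n\times m$ matrix, $0<\varepsilon<1/4$ and $M'>0$. There is a periodic Lipschitz mapping $p:\mathbb R^m\to\mathbb R^n$ with the following properties for all $(x,d)\in\Omega\times S$ outside a set of measure $O(\varepsilon)$. Here $z(t)=Td+q_tp(x;d)$.*

(a) *$Dp(x)$ exists. In type I, $T+Dp(x)=L$. In type II, $\|T+Dp(x)\|\ge M'$.*

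(b) *If $T$ is $\varepsilon$-adapted, then $\rho(\{z(t)\mid t>0\},A(d))=O(\varepsilon)$.*

(c) *If $T$ is $\varepsilon$-adapted, then for every $\tau>0$ we have $\kappa(z(t),a(d))=O(\varepsilon)$ for all $t\in(0,\tau)$ outside a set of length $O(\varepsilon\tau)$.*

*Proof:* Let $s$ be a continuous $1$-periodic function with slope $1-1/\varepsilon$ on $(0,\varepsilon)$ and slope $1$ on $(\varepsilon,1)$. In type I put
$$p_0(x)=(L-T)\big(s(x_1),\dots,s(x_m)\big). \tag{2}$$
It satisfies (a) on $(\varepsilon,1)^m$. If $T$ is not adapted, take $p=p_0$ in type I, and a steep sawtooth function of $x_1$ in type II. Assume from now on that $T$ is adapted, and put $R=1/\varepsilon$.

*Common construction.* In type II, choose unit vectors $\xi,e\in\mathbb R^n$ with $|T^{*}\xi|=\|T\|$ and $e\perp\xi$. Let $S_0$ consist of the directions $d$ with $d_1\ge c$ such that the condition defining the type holds at $d$ and $-d$. In type II require also that $|\langle\xi,Td\rangle|\ge c\|T\|$. Then $\sigma(S_0\cup-S_0)\ge1-2\varepsilon$.

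Let $\eta\in(0,\varepsilon^2]$ be small; the conditions imposed on it will involve only $\varepsilon$, $T$ and $L$. Up to a null set, divide $S_0$ into nonempty Borel sets $S_1,\dots,S_r$ of diameter at most $\eta$, on each of which $A(d)$ and $A(-d)$ vary by at most $\varepsilon$ in the metric $\rho$. Choose $d^i\in S_i$ and put $\Theta_i=S_i\cup-S_i$.

We shall specify a mapping $p_0$ and polygons $\Psi_i$. We then choose $K\ge1$ so that every $\Psi_i$ lies in the ball of radius $\varepsilon K$ about $0$, take $\psi$ from Lemma 4.1, and put
$$p=p_0+\psi .$$
We consider only pairs $(x,d)$ that satisfy (1) and have $\varepsilon<x_1<1-\varepsilon$ and $d\in\Theta_i$ for some $i$. In particular, $\psi=0$ near $x$.

Call $t>0$ a *slab time* if $x+td\in W_k$ for some $|k|\le K$. At any other time, either $\psi(x+td)=0$ or $t\geq K$, so
$$|\psi(x+td)|/t\le\varepsilon . \tag{3}$$
In the variable $t|d_1|$, the slab times form intervals of length $\eta$ at spacing $1$, the first of which begins after $\varepsilon/2$. Hence every slab time is at least $\varepsilon/2$, and the slab times in $(0,\tau)$ have total length at most $3\varepsilon\tau$.

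*Type I.* Take $p_0$ from (2). Its Lipschitz constant is at most $\varepsilon$, so
$$|z(t)-Ld-\psi(x+td)/t|\le2\varepsilon . \tag{4}$$
Property (a) is clear, and (c) follows from (3) and (4).

Write $A(\pm d^i)=\pm Ld^i+C_i$. Let $\Psi_i\subset C_i$ be a finite union of segments issuing from $0$ that comes within $\varepsilon^2$ of every point of $C_i$ of norm at most $(R+\|L\|)/c$. Assume that $\|L\|\eta\le\varepsilon$, and let $d\in\pm S_i$. By (1), (3) and (4), every $z(t)$ is within $4\varepsilon$ of $A(\pm d^i)$.

Conversely, let $v\in C_i$ satisfy $|\pm Ld^i+v|\le R$. The first slab time $t_0$ lies in $[\varepsilon/2,1/c]$. By (1) there is $t\in[t_0,t_0+\eta/c]$ with $|\psi(x+td)-t_0v|\le\varepsilon^2$. For small $\eta$,
$$|\psi(x+td)/t-v|\le2\varepsilon+\frac{2\eta(R+\|L\|)}{c\varepsilon}\le3\varepsilon .$$
Points of norm greater than $R$ are within chordal distance $\varepsilon$ of $\infty$. This proves (b).

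*Type II.* We first approximate the target sets by polygons. Let $B_R$ be the closed ball of radius $R$ about $0$. The compact set
$$(A(\pm d^i)\cap B_R)\cup\partial B_R$$
is connected. Indeed, $\partial B_R$ is connected because $n\geq2$, and a nonempty open and closed subset missing $\partial B_R$ would contain a bounded component of $A(\pm d^i)$.

Note that $|Td^i|\ge c\|T\|\ge R+\varepsilon$. Take a finite $\varepsilon/3$-net in the connected set above, containing the point $\pm RTd^i/|Td^i|$. Join any two net points at distance at most $\varepsilon$, and join the specified point to $\pm Td^i$. We obtain polygons $\Gamma_i^\pm$ with
$$\pm Td^i\in\Gamma^\pm_i\subset B_R\cup[0,\pm Td^i],\qquad\rho(\Gamma_i^\pm,A(\pm d^i))\le2\varepsilon . \tag{5}$$

Choose disjoint closed intervals $I_1,\dots,I_N\subset(\varepsilon,1-\varepsilon)$ of length at most $\eta$ and total length at least $1-3\varepsilon$. Choose $r_j\in I_j$. Let $b>0$ be large in terms of $\varepsilon$ and $T$. Let $\varphi$ be a continuous, piecewise linear, $1$-periodic function that vanishes on $[0,\eta]$ and satisfies
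$$|\varphi-jb|\le\eta\ \text{ on }I_j,\qquad|\varphi'|\ge M'+\|T\|\ \text{ almost everywhere on }I_j .$$
Put $p_0(x)=\varphi(x_1)e$. Then (a) holds for almost every $x$ with $x_1\in\bigcup_jI_j$. Define
$$t_{il}^+=\frac{1-r_l}{d_1^i},\qquad t^-_{il}=\frac{r_l}{d^i_1},$$
$$\Psi_i=[0,Nbe]\ \cup\ \bigcup_{l=1}^N\bigcup_{\pm}\Big(lbe+t_{il}^\pm(\Gamma_i^\pm\mp Td^i)\Big).$$
This is a polygon, since the pieces with index $l$ contain $lbe$. These pieces will give the required quotients when $x_1\in I_l$, and only large quotients when $x_1$ lies in another interval.

Let $x_1\in I_j$ and $d\in S_i$. The case $d\in-S_i$ is obtained by interchanging the signs. If $t$ is not a slab time, then (3) and $e\perp\xi$ give
$$|z(t)|\ge|\langle\xi,z(t)\rangle|\ge c\|T\|-\varepsilon\ge R .$$
This proves (c).

Now let $t$ be a slab time. In the first slab, $td_1$ is within $2\eta$ of $1-r_j\geq\varepsilon$. In later slabs it is at least $2-r_j-2\eta$. Moreover $|d_1/d_1^i-1|\le\eta/c$. For small $\eta$ we therefore have
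$$\Big|\frac{t_{ij}^+}t-1\Big|\le\frac{\varepsilon}{2\|T\|}\ \text{ in the first slab},\qquad\frac{t_{ij}^+}t\le\frac23\ \text{ in later slabs}. \tag{6}$$
Put $w=\psi(x+td)\in\Psi_i$. Then $z(t)=Td+(w-\varphi(x_1)e)/t$. For small $\eta$ this is within $\varepsilon$ of
$$z^*=Td^i+(w-jbe)/t .$$
If $w\in[0,Nbe]$, then $|z^*|\ge|\langle\xi,Td^i\rangle|\ge R$. Any other $w$ has the form $lbe+t^\pm_{il}(v\mp Td^i)$ with $v\in\Gamma_i^\pm$. For $w$ of this form, put $\lambda=t_{il}^\pm/t\le2/(c\varepsilon)$. Then
$$z^*=(1\mp\lambda)Td^i+\lambda v+(l-j)be/t . \tag{7}$$
By (5), $v=v_0\pm\theta Td^i$ with $|v_0|\le R$ and $0\le\theta\le1$. Hence
$$\langle\xi,z^*\rangle=\big(1\mp\lambda(1-\theta)\big)\langle\xi,Td^i\rangle+\lambda\langle\xi,v_0\rangle. \tag{8}$$
There are three cases.

1. The lower sign holds, or $\lambda\le2/3$. By (8),
$$|z^*|\ge\frac{c\|T\|}3-\frac{2R}{c\varepsilon}\ge\frac2{c\varepsilon^2}\ge R .$$
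2. The upper sign holds, $\lambda>2/3$ and $l\ne j$. Then $t<3/(2c)$, so the last term of (7) has norm at least $2cb/3$. The other terms are bounded in terms of $\varepsilon$ and $T$. Thus $|z^*|\ge R$ when $b$ is large.
3. The upper sign holds, $\lambda>2/3$ and $l=j$. By (6), $t$ belongs to the first slab, and
$$|z^*-v|=|1-\lambda|\,|Td^i-v|\le\varepsilon .$$

By (1), applied to the first slab, every $v\in\Gamma_i^+$ occurs in case 3. Therefore $\rho(\{z(t)\mid t>0\},\Gamma_i^+)\le2\varepsilon$. Together with (5) and the choice of $S_i$, this proves (b). □

**Theorem 4.1.** *Let the field $A$ be compatible with $(E,L)$, and assume that $n\ge2$ or $E=\mathbb R^m$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(s)/s\to\infty$ as $s\downarrow0$. Then there is a continuous $f:\mathbb R^m\to\mathbb R^n$ such that*

(i) *$Y_f(x;d)=A(x,d)$ for almost every $(x,d)$;*

(ii) *$f$ has approximate derivative $L(x)$ at almost every $x\in E$, and has no approximate derivative at almost every $x\notin E$;*

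(iii) *$|f(x)-f(y)|\le\omega(|x-y|)$ for all $x\ne y$.*

*Proof:* It suffices to obtain (i) and (ii) on $\Omega$, with a continuous mapping that vanishes outside $\Omega$ and has modulus $\omega/2$. We then add the mappings constructed for the different unit cubes.

For almost every $x$, $A(x,\cdot)$ is a profile. It has type I with matrix $L(x)$ if $x\in E$, and type II otherwise. Accordingly put $a(x,d)=L(x)d$ or $a(x,d)=\infty$. Extend $L$ by zero outside $E$.

Let $\varepsilon_k=2^{-k-2}$, $f_0=0$ and $\tau_0=1$. We construct numbers $\delta_k,\tau_k>0$ and mappings $f_k=f_{k-1}+p_k$, where $p_k$ is Lipschitz with compact support in $\Omega$. Let $U_k$ be the set of $x\in\Omega$ at which $Df_{k-1}(x)$ exists and is $\varepsilon_k$-adapted to $A(x,\cdot)$. The requirements are as follows.

(A) $2\tau_k\le\delta_k\le\tau_{k-1}$, $\ \|p_k\|_\infty\le\varepsilon_k\delta_k$, and $p_k$ has modulus $\varepsilon_k\omega$.

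(B) $\Omega\setminus U_{k+1}$ has measure $O(\varepsilon_k)$.

(C) For all $(x,d)\in U_k\times S$ outside a set of measure $O(\varepsilon_k)$,
$$\rho\big(\{q_tf_k(x;d)\mid\tau\le t\le\delta_k\},A(x,d)\big)=O(\varepsilon_k)\qquad(0<\tau\le\tau_k).$$
For the same pairs and every $\tau\le\delta_k$, we have $\kappa(q_tf_k(x;d),a(x,d))=O(\varepsilon_k)$ for $t\in(0,\tau)$ outside a set of length $O(\varepsilon_k\tau)$.

Suppose that $f_{k-1}$ and $\tau_{k-1}$ are given, and write $\varepsilon=\varepsilon_k$. Give the measurable mappings $S\to\mathcal F$ the separable metric $\int_S\rho\,d\sigma$. By the theorems of Rademacher, Egorov and Lusin, there is a compact set $H\subset\Omega$ of measure at least $1-\varepsilon$ on which $A(x,\cdot)$ is a profile, $f_{k-1}$ is uniformly differentiable, and the mappings
$$1_E,\qquad1_{U_k},\qquad L,\qquad Df_{k-1},\qquad x\mapsto A(x,\cdot)$$
have continuous restrictions. Divide $\Omega$ into congruent cubes $Q$ so small that, on each $H\cap Q$, the first two mappings are constant and the others vary by at most $\varepsilon_{k+1}^2/2$.

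For each $Q$ that meets $H$, choose $x_Q\in H\cap Q$. Apply Lemma 4.2 to $A(x_Q,\cdot)$, with $T=Df_{k-1}(x_Q)$ and $M'=M(\varepsilon_{k+1})+1$. Call the resulting mapping $p_Q$.

By compactness of $\mathbb R^n\cup\{\infty\}$, the sets $\{z(t)\mid1/\Lambda\le t\le\Lambda\}$ converge in $\rho$ to $\{z(t)\mid t>0\}$ as $\Lambda\to\infty$. Enlarging the exceptional sets by measure $\varepsilon$, we can therefore fix $\Lambda\ge2$ such that (b) holds, for every $Q$, with $t$ restricted to any interval in $(0,\infty)$ containing $[1/\Lambda,\Lambda]$.

Choose a smaller concentric cube $Q'\subset Q$ that omits a proportion $\varepsilon$ of $Q$. Let $\zeta_Q$ be a Lipschitz function supported in the interior of $Q$ and equal to $1$ near the closure of $Q'$. Take $\delta_k\le\tau_{k-1}$ so small that each $\zeta_Q$ equals $1$ within distance $\delta_k$ of $Q'$, and
$$|q_tf_{k-1}(x;d)-Df_{k-1}(x)d|\le\varepsilon\qquad(x\in H,\ d\in S,\ 0<t\le\delta_k). \tag{9}$$
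Define
$$p_k(x)=\sum_Q\zeta_Q(x)\,h\,p_Q(x/h),\qquad\tau_k=h/\Lambda,$$
where $0<h\le\delta_k/\Lambda$ and the side of the cubes is an integer multiple of $h$. As $h\to0$, the Lipschitz constant of $p_k$ remains bounded and $\|p_k\|_\infty\to0$. Since $\omega(s)/s\to\infty$, (A) holds for small $h$.

For $x\in H\cap Q'$ and $t\le\delta_k$,
$$q_tp_k(x;d)=q_{t/h}p_Q(x/h;d),$$
and $Dp_k(x)=Dp_Q(x/h)$ wherever the latter exists. By periodicity, the rescaled exceptional set occupies a proportion $O(\varepsilon)$ of $Q\times S$. Thus (a) and the choice of the cubes give (B). For $x\in H\cap Q$, Chebyshev's inequality gives $\rho(A(x,d),A(x_Q,d))\le\varepsilon$ outside a set of directions of measure at most $\varepsilon$. If also $x\in U_k$, then $x_Q\in U_k$. Hence (b), (c) and (9) give (C). This completes the induction.

By (A), $f=\sum_kp_k$ is continuous and has modulus $\omega/2$. Moreover,
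$$|q_tf(x;d)-q_tf_k(x;d)|\le\frac2t\sum_{j>k}\varepsilon_j\delta_j\le2\varepsilon_k\qquad(t\ge\delta_{k+1}). \tag{10}$$
By (B) and the Borel–Cantelli lemma, almost every $(x,d)\in\Omega\times S$ satisfies the estimates in (C) for all large $k$. For such a pair, (10) gives
$$\rho\big(\{q_tf(x;d)\mid\delta_{k+1}\le t\le\delta_k\},A(x,d)\big)\to0 .$$
The intervals $[\delta_{k+1},\delta_k]$ cover $(0,\delta_1]$, and $A(x,d)$ is closed. This proves (i).

For the same pair, large $k$ and $\delta_{k+1}<\tau\le\delta_k$, we have $\kappa(q_tf(x;d),a(x,d))=O(\varepsilon_k)$ on $(0,\tau)$ outside a set of length
$$O\Big(\varepsilon_k\tau+\sum_{j>k}\varepsilon_j\delta_j\Big)=O(\varepsilon_k\tau).$$
Now use polar coordinates and dominated convergence in $d$. For almost every $x$ and every $\theta>0$, the set
$$\{x+td\mid t>0,\ d\in S,\ \kappa(q_tf(x;d),a(x,d))>\theta\}$$
has density zero at $x$. If $x\in E$, this says that $L(x)$ is the approximate derivative. If $x\notin E$, it says that $|f(y)-f(x)|/|y-x|$ has approximate limit $\infty$. Thus (ii) holds. □

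**Remark 4.1.** The mapping $f$ can be chosen Hölder continuous of every exponent less than $1$. A Lipschitz modulus is impossible in general, since Rademacher's theorem would make almost every limiting set a single point.

## 5 Characterisation and applications

**Theorem 5.1.** *For any $m,n\ge1$ and any field $A$, the following are equivalent.*

(i) *There is a continuous $f:\mathbb R^m\to\mathbb R^n$ with $Y_f(x;d)=A(x,d)$ almost everywhere.*

(ii) *There are a convex-valued $F:\mathbb R^m\to2^{\mathbb R^n}$ and $f\in CS(F)$ with $Y_F^{f(x)}(x;d)=A(x,d)$ almost everywhere.*

(iii) *$A$ is compatible with some pair $(E,L)$.*

*Proof:* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.1. Assume (iii). If $n=1$, extend $L$ by zero. Since $\mathbb R$ is a cone, $A$ is then compatible with $(\mathbb R^m,L)$. In all cases Theorem 4.1 gives (i). □

For a real function $g$, let $g^+(x,d)$ and $g^-(x,d)$ be the upper and lower limits of $q_tg(x;d)$ as $t\downarrow0$.

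**Corollary 5.1.** *Let $v:\mathbb R^m\to\mathbb R^m$ be measurable. Let $U,V\subset\mathbb R^m\times S$ be measurable and invariant under $(x,d)\mapsto(x,-d)$. There is a continuous $g:\mathbb R^m\to\mathbb R$ such that, almost everywhere,*
$$g^+(x,d)=\begin{cases}+\infty,&(x,d)\in U,\\ \langle v(x),d\rangle,&(x,d)\notin U,\end{cases}\qquad g^-(x,d)=\begin{cases}-\infty,&(x,d)\in V,\\ \langle v(x),d\rangle,&(x,d)\notin V.\end{cases}$$

*Proof:* Let the cone $C(x,d)\subset\mathbb R$ contain the positive numbers exactly on $U$, and the negative numbers exactly on $V$. Apply Theorem 4.1 to $\langle v(x),d\rangle+C(x,d)$. Since $q_tg$ is continuous in $t$, we have $Y_g(x;d)=[g^-(x,d),g^+(x,d)]\cap\mathbb R$, and the result follows. □

In particular, up to a null set, any measurable set of pairs $(x,d)$ that is symmetric in $d$ is the set where some continuous real function has a directional derivative.

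Now let $P\subset\mathbb R^n$ be a pointed closed convex cone with nonempty interior. Yang's lower and upper Dini derivatives $F_-^\mu(x;d)$ and $F_+^\mu(x;d)$ are the sets of $P$-minimal and $P$-maximal elements of $Y_F^\mu(x;d)$. For a single-valued mapping we write $f_-$ and $f_+$. The domination property, Assumption 3.1 of Yang (1998), is
$$Y_F^\mu(x;d)\subset(F_-^\mu(x;d)+P)\cap(F_+^\mu(x;d)-P). \tag{11}$$

**Corollary 5.2.** *Let $F$, $f$, $E$ and $L$ be as in Theorem 3.1, and write $\mu=f(x)$. For almost every $(x,d)\in E\times S$,*
$$F_\pm^\mu(x;d)-L(x)d=F_\pm^\mu(x;-d)+L(x)d .$$
*If (11) also holds at such a pair, then $L(x)d\in F_-^\mu(x;d)\cap F_+^\mu(x;d)$.*

*Proof:* By (I), both sides of the equality are the maximal, or the minimal, elements of the same cone $C$. Under (11), $0\in v+P$ for some minimal element $v$ of $C$. Then $2v\in C\cap(v-P)$, so $v=0$. The same argument shows that $0$ is maximal. □

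For $n=1$, condition (II) shows that (11) fails almost everywhere outside $E$. Thus, almost everywhere, domination forces the two Dini derivatives to coincide and to be given by a linear function of $d$. The last result shows that this conclusion fails for every $n\ge2$.

**Corollary 5.3.** *Let $n\ge2$, and let $\ell$ be a linear functional that is positive on $P\setminus\{0\}$. Let $\alpha\le\beta$ be any measurable real functions on $\mathbb R^m\times S$. There is a continuous $f:\mathbb R^m\to\mathbb R^n$ such that, for almost every $(x,d)$, the domination property holds and*
$$f_-(x;d)=\{z\mid\ell(z)=\alpha(x,d)\},\qquad f_+(x;d)=\{z\mid\ell(z)=\beta(x,d)\}.$$

*Proof:* The set $A(x,d)=\{z\mid\alpha(x,d)\le\ell(z)\le\beta(x,d)\}$ is closed, connected and unbounded. Its minimal and maximal elements form the two stated hyperplanes, and it has the domination property. Apply Theorem 4.1 with $E=\emptyset$. □

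**Remark 5.1.** For $n\ge2$ and $e\in\operatorname{int}P$ we may also take $A(x,d)=e+P$. Then $f_-(x;d)=\{e\}$ for almost every $(x,d)$. The necessary condition $Y_f(x;d)\cap-\operatorname{int}P=\emptyset$ for a weak minimiser, from Theorem 3.1 of Yang (1998), therefore holds with a uniform margin at almost every point and in almost every direction.
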